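# The cost of the policy set in batch reinforcement learning with continuous actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Antos, Munos and Szepesvári adapted fitted Q-iteration to continuous actions by searching for nearly greedy policies in a restricted set $\Pi$. We study how the loss of the best possible learner depends on this set. The setting is theirs: one mixing trajectory of length $N$, concentrability, and Lipschitz continuity in a $d$-dimensional action. Let $e$ be the error with which $\Pi$ approximates greedy policies, $V_\Pi$ its pseudo-dimension, and $\Delta$ the loss of its best member. We prove lower and upper bounds in which $\Pi$ contributes
$$\min\{\bar e,\ e+V_\Pi/N,\ \Delta+(\bar eV_\Pi/N)^{1/(d+2)}\}.$$
Here $\bar e=e^{1/(d+1)}$ in general, and $\bar e=e$ for uniformly stochastic transitions. The lower bound covers learners whose output lies outside $\Pi$.

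The bounds match up to powers of $\log N$ when the effective horizon is $\log N$, the other problem constants may be polylogarithmic, and the dimension of the value class lies between a polylogarithmic threshold and $V_\Pi$. If the initial distribution is hidden and $\Delta$ is unconstrained, the horizon may instead be fixed. We also show that the original algorithm is polynomially suboptimal.

## 1 Introduction

In batch reinforcement learning, a policy has to be computed from data that were collected beforehand. When actions are continuous, it is common to use two function sets. A set $\mathcal F$ represents action values, and a set $\Pi$ represents the policies that approximately maximize them. Antos, Munos and Szepesvári [1] gave a finite-sample analysis of such a method. Up to logarithmic factors, their bound on the loss is
$$C\big(E_1(\mathcal F,\Pi)+e^*(\mathcal F,\Pi)+N^{-1/4}\big)^{1/(d+1)}. \tag{1}$$
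Here $E_1$ measures how far $\mathcal F$ is from being closed under the evaluation operators of the policies in $\Pi$, and $e^*$ measures how far $\Pi$ is from containing greedy policies. The factor $C$ grows with the combined dimension $2V_{\mathcal F}+V_\Pi$. They argue that restricting the policies is essential, and support this with an example about the capacity of maximized value functions.

The part of (1) that concerns $\mathcal F$ is now well understood. Chen and Jiang [2] obtained fast rates for finitely many actions. Haußmann, Çelikok and Kandemir [3] showed that $N^{-1/(d+2)}$ is the minimax rate for Lipschitz actions when $\mathcal F$ is small and closed under the Bellman optimality operator. Their algorithm maximizes exactly and has no policy set.

For $\Pi$, the results known to us are upper bounds. The error of an approximately greedy step propagates linearly [4], and this step admits fast rates [5]. Xie et al. [6] avoid $e^*$ and compete with the policies in $\Pi$, at a statistical cost governed by $\log(|\mathcal F||\Pi|)$. It is not evident that the capacity of $\Pi$ should matter at all. A learner may output a policy outside $\Pi$, and in a one-step problem with rewards in $\mathcal F$ it can ignore $\Pi$.

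We prove that the capacity does matter, and we determine its cost. The conclusions below hold up to logarithmic factors, in the parameter ranges given in Theorem 4.1 and the remarks after it.

* **The policy set is essential.** Under concentrability alone, a learner that ignores $\Pi$ can lose $(e^*)^{1/(d+1)}$, which is exactly the power in (1). Using $\Pi$ reduces this to $e^*+V_\Pi/N$.
* **Below the level $e^*$, the effective dimension is $V_{\mathcal F}+\bar eV_\Pi$.** The second term is necessary even if $E_1=0$, the transitions are uniformly stochastic, and $\Pi$ contains a policy that is optimal from the initial state.
* **The algorithm of [1] is not optimal.** Its policy search can overfit the sample that is then used to fit the values.

Our examples hide a bit in each state, as do the lower bounds of Foster et al. [7] and Jia et al. [8], which concern classes without Bellman completeness. Like [8], we use a long chain of states to keep trajectory data from revealing the bit. Hidden structure also underlies recent lower bounds under partial coverage [9] and on the horizon dependence [10]. Viano et al. [11] show that a small value class does not suffice for offline imitation learning. To our knowledge, none of these results gives the dependence on $e^*$ and $V_\Pi$ when all policies are covered and $E_1=0$.

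## 2 Preliminaries

We mostly use the notation of [1] and, as there, leave measurability aside. The MDP has state space $\mathcal X$, a compact action space $\mathcal A\subset[-A_\infty,A_\infty]^d$ with $d\ge1$, transition kernel $P$, and discount factor $\gamma\in(0,1)$. Rewards lie in $[-1,1]$ and have mean $r$. We write $\lambda$ for the uniform distribution on $\mathcal A$, and $\nu h$ for $\int h\,d\nu$. For a map $\pi:\mathcal X\to\mathcal A$, put
$$(E^\pi f)(x)=f(x,\pi(x)),\qquad (Ef)(x)=\max_a f(x,a),$$
$$T^\pi f=r+\gamma PE^\pi f,\qquad Tf=r+\gamma PEf .$$
We denote by $\pi_f$ a greedy policy for $f$, so that $E^{\pi_f}f=Ef$.

A learner observes $(X_t,A_t,R_t)_{t\le N}$, where $N\ge8$. It may return any policy $\hat\pi$, including a randomized or history-dependent one. For an initial distribution $\rho$, its *loss* is $\rho(V^*-V^{\hat\pi})$.

The letter $e$ always denotes an approximation error, and $c$ denotes a positive absolute constant. We set
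$$H=\lceil\log_2(32N)\rceil,\qquad K=\Big\lceil\frac{\log N}{1-\gamma}\Big\rceil,\qquad \ell=H+K+3 .$$
Thus $\gamma^K\le1/N$ and $1/(1-\gamma)\le\ell$.

## 3 Fitted Q-iteration with and without a policy set

Let $\pi_b$ be the density of the behavior policy, and let $\nu$ be its stationary state distribution. The algorithm of [1] alternates between the steps
$$\hat\pi_k\in\operatorname*{argmax}_{\pi\in\Pi}\sum_{t\le N}Q_k(X_t,\pi(X_t)),$$
$$Q_{k+1}\in\operatorname*{argmin}_{f\in\mathcal F}\sum_{t<N}\frac{\big(f(X_t,A_t)-R_t-\gamma (E^{\hat\pi_k}Q_k)(X_{t+1})\big)^2}{\pi_b(A_t|X_t)} . \tag{2}$$
Its two approximation errors are
$$E_1=\sup_{f\in\mathcal F,\,\pi\in\Pi}\ \inf_{g\in\mathcal F}\|g-T^\pi f\|_{L^2(\nu\times\lambda)},\qquad e^*=\sup_{f\in\mathcal F}\ \inf_{\pi\in\Pi}\nu(Ef-E^\pi f).$$

Suppose that $E_1=0$, and that we maximize exactly instead of searching in $\Pi$. The regression function is then $Tf$. It differs from a member of $\mathcal F$ by $\gamma P(Ef-E^\pi f)$, where $\pi\in\Pi$ is nearly greedy. This difference has average of order $e^*$, but as a function of the action it can have a peak of height $(e^*)^{1/(d+1)}$. The peak may occur only at states that are irrelevant to the loss. If $\mathcal F$ cannot distinguish those states from the relevant ones, the fit transfers the peak to both.

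Searching in $\Pi$ removes the peak from the population targets. However, a rich $\Pi$ can reproduce exact maximization on the sample, and then the peak returns.

**Proposition 3.1.** *Let $1/N\le e\le1$ and $2\ell\le V_{\mathcal F}\le V_\Pi\le N$. Run (2) from $Q_0\equiv0$ for any number of iterations, break ties by a fixed rule, and return the greedy policy of the last iterate. There is a problem on which the expected loss is at least*
$$\frac{\gamma}{80}\min\{e,V_\Pi/N\}^{1/(d+1)} .$$
*This problem satisfies Assumptions B1, B2, B4 and B5 below, with $\varepsilon=\Delta=0$ and regularity constants $O(\ell^5)$.*

For example, fix $\gamma$, take $V_{\mathcal F}=2\ell$, and let $e$ and $V_\Pi/N$ both be of order $N^{-1/(d+2)}$. Then (2) can lose order $N^{-1/((d+1)(d+2))}$. Our main result shows that $N^{-1/(d+2)}$ is attainable up to logarithmic factors.

## 4 The main theoretical result

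### 4.1 Outline of the analysis

In the hard problems, the learner has to choose between two actions at a *fork* state. Each fork state carries a hidden bit. Only states with bit 0 affect the loss, but the data contain both bits equally often. Exact maximization gives an extra gain at states with bit 1, chosen so that the two actions look equally good on average.

The policies in $\Pi$ behave like parity functions after the fork. The extra gain averages to zero under every parity, so $\mathcal F$ is exactly closed under their evaluation operators. One unknown parity collects the gain that is available at bit 0. Finding the better action therefore requires detecting this parity, and this is where $V_\Pi$ enters.

For the upper bound, we measure errors in the norm $\|h\|_*=\nu(\sup_a|h(\cdot,a)|)$ and fit values by a minimum-distance rule. Exact maximization gives the first entry of the minimum in the abstract. Policy search on separate data gives the second.

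The third entry comes from a test of the inequality $f\le Tf'$. The test uses a policy in $\Pi$, mixed with weight $\theta$ with the greedy policy. Mixing introduces a bias of order $\theta\bar e$. In return, the capacity of $\Pi$ costs only $V_\Pi/(\theta Nt^d)$ at action resolution $t$. Equating both quantities with $t$ gives $t^{d+2}=\bar eV_\Pi/N$.

### 4.2 Assumptions

#### 4.2.1 Assumptions on the training data

**Assumption B1 (Sample path).** The data are generated by a known stationary policy whose density with respect to $\lambda$ satisfies $\pi_b\ge\pi_{\min}>0$. The state process is stationary with law $\nu$. Its $\beta$-mixing coefficients satisfy $\beta_m\le\bar\beta\exp(-bm^\kappa)$.

Stationarity gives $(\nu\times\lambda)P\le\nu/\pi_{\min}$, so Assumption A5 of [1] holds automatically.

#### 4.2.2 Assumptions on the MDP

**Assumption B2 (Concentrability).** Starting from $\rho$, under any sequence of deterministic policies, the law of the state after $m$ steps is at most $c_m\nu$. Moreover, $\sum_{m\ge0}(m+1)\gamma^mc_m\le C$.

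This is A4 of [1] with the term $m=0$ included, so that the data also cover the first decision. The next assumption is A3 of [1]. It is optional.

**Assumption B3 (Uniformly stochastic transitions).** For all $x$ and $a$, $P(\cdot|x,a)\le C\nu$.

**Assumption B4 (Regularity in the actions).** The sets $\mathcal B(a,t)=\{a'\in\mathcal A:\|a-a'\|_1\le t\}$ satisfy $\lambda(\mathcal B(a,t))\ge\alpha t^d$ for all $a\in\mathcal A$ and $t\le1$. For every state $x$ and set $S$, the functions $r(x,\cdot)$ and $P(S|x,\cdot)$ are $L$-Lipschitz, where $L\ge1$.

#### 4.2.3 Assumptions on the function sets

**Assumption B5 (Capacity and approximation).** The members of $\mathcal F$ are $L$-Lipschitz in the action and bounded by $B\ge1/(1-\gamma)$. The pseudo-dimension of $\mathcal F$ is at most $V_{\mathcal F}$. The pseudo-dimensions of the coordinate classes of $\Pi$ sum to at most $V_\Pi$. Finally,
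$$E_1\le\varepsilon,\qquad e^*\le e,\qquad \inf_{\pi\in\Pi}\rho(V^*-V^\pi)\le\Delta .$$

We allow $\Delta=\infty$, which is the setting of [1].

We call $1/(1-\gamma)$, $B$, $C$, $L$, $A_\infty$, $1/\alpha$, $1/\pi_{\min}$, $\bar\beta$ and $1/b$ the *regularity constants*. We write $x\lesssim y$ if $x\le\Lambda y$, where $\Lambda$ is a polynomial in these constants and $\log N$ whose degree and coefficients depend only on $d$ and $\kappa$. Constants in $O(\cdot)$ may depend on $d$.

**Theorem 4.1.** *Let $\varepsilon,e\in[0,1]$ and $\Delta\in[0,\infty]$, and let $1\le V_{\mathcal F}\le V_\Pi\le N$ be integers. Consider problems satisfying B1, B2, B4 and B5. Put $\bar e=e$ if B3 is also imposed, and $\bar e=e^{1/(d+1)}$ otherwise. Define*
$$\mathcal R=\Big(\varepsilon^2+\frac{V_{\mathcal F}}N\Big)^{\frac1{d+2}}+\min\Big\{\bar e,\ \ e+\frac{V_\Pi}N,\ \ \Delta+\Big(\frac{\bar e\,V_\Pi}N\Big)^{\frac1{d+2}}\Big\}.$$

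*(i) Suppose that $V_{\mathcal F}\ge2\ell$. There is a finite family of such problems on which every learner has worst-case expected loss at least $c\gamma^{H+2}\mathcal R$. The problems share $\mathcal X$, $\mathcal F$, $\Pi$ and $\rho$. They have $\mathcal A=[0,1]^d$, a uniform behavior policy, $\kappa=1$, and regularity constants $O(\ell^5)$. If $\rho$ may vary within the family and is hidden from the learner, the lower bound improves to $c\gamma\mathcal R$.*

*(ii) A learner that is given $\mathcal F$, $\Pi$, $\rho$ and the numerical parameters can achieve expected loss $\lesssim\mathcal R$, with a non-stationary output policy. The first two entries of the minimum are attained without knowledge of $\rho$.*

The two bounds match up to powers of $\log N$ in two regimes, over the class with regularity constants $O(\ell^5)$.

* If $\gamma=1-1/\log N$, then $\gamma^{H+2}\ge c$ and $\ell=O(\log^2N)$. The whole formula is then sharp.
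* If $\gamma$ is fixed, $\Delta=\infty$ and $\rho$ is hidden, the formula is again sharp. This is the situation of [1], whose algorithm does not use $\rho$.

The construction also gives a statement about learners that do not use a policy set.

**Corollary 4.2.** *Let $1/N\le e\le1$ and $N\ge2\ell$. Consider problems satisfying B1, B2, B4 and B5, with $\varepsilon=\Delta=0$, $V_{\mathcal F}=V_\Pi=2\ell$, regularity constants $O(\ell^5)$, and hidden $\rho$. A learner that is given $\mathcal F$ but not $\Pi$ has worst-case expected loss at least $c\gamma e^{1/(d+1)}$. A learner that is given both can achieve expected loss $\lesssim e+N^{-1/(d+2)}$.*

## 5 Discussion

Take $\varepsilon=\Delta=0$ and write $v=V_\Pi/N$. As $v$ decreases, the contribution of the policy set passes through four regimes.

| Range of $v$ | Contribution of $\Pi$ |
|---|---|
| $v\ge\bar e$ | $\bar e$ |
| $e\le v\le\bar e$ | $v$ |
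| $e^{d+2}/\bar e\le v\le e$ | $e$ |
| $v\le e^{d+2}/\bar e$ | $(\bar ev)^{1/(d+2)}$ |

In the first regime, the data are too few for $\Pi$ to help. In the second, the learner begins to find nearly greedy policies, at a rate that does not depend on $d$. In the third, it has found them but cannot improve on their error. In the last, it can compete with the best member of $\Pi$.

Under B3 the first three regimes merge. The two coverage assumptions, which give the same exponents in [1], therefore lead to different minimax losses.

Several restrictions remain. Our examples have mixing times and concentrability coefficients that grow polylogarithmically with $N$, and we do not determine the rate when these are held fixed. For fixed $\gamma$ and known $\rho$, the factor $\gamma^{H+2}$ leaves a polynomial gap. We do not treat $V_\Pi<V_{\mathcal F}$ or the supremum-norm loss. The learners in (ii) are not claimed to be computationally efficient.

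## A Proofs of the lower bounds

Throughout this appendix, $\mathcal A=[0,1]^d$, the behavior policy is uniform, and $B=1/(1-\gamma)$. The volume condition in B4 holds with $\alpha=d^{-d}$. Let $z_0=0$ and $z_1=(1,0,\dots,0)$. For $w\le1/2$, put
$$\phi^w_j(a)=(w-\|a-z_j\|_\infty)_+,\qquad j\in\{0,1\}.$$
We write $\phi_j$ for $\phi_j^w$. The two functions are never positive at the same action, and
$$\lambda\phi_j\le w^{d+1},\qquad \lambda(\phi_j^2)\le w^{d+2}.$$

### A.1 The construction

Let $D=\lfloor V_\Pi/2\rfloor$, so that $D\ge V_\Pi/3$. Let $\mu$ be the uniform distribution on $\mathcal Y=\{-1,1\}^D$. For nonempty $\sigma\subset\{1,\dots,D\}$, define the parity $\psi_\sigma(y)=\prod_{k\in\sigma}y_k$. The parities are orthonormal in $L^2(\mu)$ and have mean zero. Let $M=16(N+H+1)^2$.

The MDP has three unknowns:

* a bit $j$;
* a parity $\sigma$;
* an assignment of bits to the indices $1,\dots,2M$, with $M$ indices of each bit.

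Its states and transitions are as follows. Rewards that are not mentioned are zero.

1. **Start.** From the state $o$, the process moves to $(1,i)$, where $i$ is uniform among the indices with bit 0. We take $\rho$ to be the point mass at $o$.
2. **Corridor.** From $(h,i)$ with $1\le h\le H$, it moves with probability $a_1$ to $(h+1,i')$, where $i'$ is uniform among the indices with the same bit as $i$. Otherwise it moves to $\delta_1$.
3. **Fork.** From $(H+1,i)$, where $i$ has bit $s$, it moves to $y\in\mathcal Y$ with probability $q_s(y|a)\mu(y)$. The remaining probability is split between two states $\oplus$ and $\ominus$, with $P(\oplus)-P(\ominus)=\tau_s(a)$.
4. **Leaves.** The rewards at $\oplus$, $\ominus$ and $y\in\mathcal Y$ are $1$, $-1$ and $2a_1-1$, respectively. All these states lead to $\delta_1$.
5. **Delay.** The process moves deterministically through $\delta_1,\dots,\delta_K$ and then to $\star$.
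6. **Home.** At $\star$ the reward is $a_1-1$. With probability $(1-a_1)/\ell$, the process enters one of the layers $o,1,\dots,H+1$, chosen uniformly. In a numbered layer, its index is uniform on $\{1,\dots,2M\}$. Otherwise the process stays at $\star$.

We also use a *short version*. It has no start and no corridor, every departure from $\star$ enters the fork, and $\rho$ is uniform on the fork states with bit 0. In this version $\rho$ is hidden. Put $\gamma_*=\gamma^{H+2}$ in the long version and $\gamma_*=\gamma$ in the short one.

**The policy set.** The members of $\Pi$ take values in $\{z_0,z_1\}$. A member chooses one action at $\star$, one action for each numbered layer, and a parity $\sigma'$. At $y\in\mathcal Y$ it plays the action with $2a_1-1=\psi_{\sigma'}(y)$. Elsewhere it plays $z_0$. Only the first coordinate varies, and
$$\log_2|\Pi|\le D+H+2\le V_\Pi .$$

**The value set.** The set $\mathcal F$ consists of the functions bounded by $B$ that ignore the index $i$ and have the following form:

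* a constant at $o$, and a constant at each $\delta_k$;
* an affine function of $a_1$ at $\star$, and one on each corridor layer;
* a constant plus one of $0,\gamma\phi_0,\gamma\phi_1$ at the fork;
* the reward plus a single constant $k_f$ on all the leaves.

This set lies in an affine space of dimension at most $K+2H+7\le2\ell\le V_{\mathcal F}$. Hence both capacity conditions hold. Neither $\mathcal F$ nor $\Pi$ depends on the unknowns.

We call $(q_s,\tau_s)$ *$\Gamma$-admissible*, where $\Gamma\ge4$, if three conditions hold:

* the functions are Lipschitz in $a$ with an absolute constant;
* $\mu q_s\le1/2$ and $|\tau_s|\le1/12$;
* for some function $m(y)\ge0$ and all $a$,
$$0\le q_0(y|a)\le2m(y),\qquad m(y)\le q_1(y|a)\le\Gamma m(y).$$

**Lemma A.1.** *If $(q_s,\tau_s)$ is $\Gamma$-admissible with $\Gamma\le21N$, then B1, B2 and B4 hold with regularity constants $O(\ell^5)$. If $\Gamma=4$, so does B3.*

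*For $f\in\mathcal F$ and $\pi\in\Pi$ with parity $\sigma'$, the function $T^\pi f$ is bounded by $B$ and has the form required of $\mathcal F$ away from the fork. At a fork state with bit $s$, it equals*
$$\gamma\big[k_f+\tau_s(a)+\mu(\psi_{\sigma'}q_s(\cdot|a))\big]. \tag{3}$$
*Moreover,*
$$e^*\le\max_s\iint(1-\psi_\sigma)\,q_s\,d\mu\,d\lambda . \tag{4}$$

*Proof.* **Mixing.** Every state leads to $\star$ within $\ell$ steps. The behavior policy leaves $\star$ with probability $1/(2\ell)$. From any state, the probability of being at $\star$ after $\ell$ steps is therefore at least $(1-1/(2\ell))^\ell\ge1/2$. It follows that $\nu$ is unique, that $\nu(\star)\ge1/2$, and that $\beta_k\le2^{-\lfloor k/\ell\rfloor}$.

**Coverage.** Put $\nu_0=1/(4\ell^2)$. Departures from $\star$ give each entry layer a mass of at least $\nu_0$, spread uniformly over that layer. Consequently,
$$\nu(\delta_k)\ge\nu_0,\qquad \nu(\oplus),\nu(\ominus)\ge\nu_0/5,\qquad \nu(y)\ge\nu_0\,m(y)\mu(y)/2 .$$
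Thus $\rho\le20\ell^2\nu$. Likewise $P(\cdot|x,a)\le20\ell^2\nu$, unless $x$ is a fork state with bit 1. At such a state, $P(\cdot|x,a)\le8\Gamma\ell^2\nu$. This proves the assertion about B3.

Starting from $\rho$, no state with bit 1 can be reached before the delay has been traversed. We may therefore take $c_k=20\ell^2$ for $k\le K$ and $c_k=168N\ell^2$ for $k>K$. Since
$$\sum_{k>K}(k+1)\gamma^k\le\frac{K+2}{N(1-\gamma)^2},$$
B2 holds with $C=O(\ell^5)$. The Lipschitz constants of the MDP and of $\mathcal F$ are $O(B)$.

**The function sets.** The function $E^\pi f$ is constant on each numbered layer. This gives the stated form of $T^\pi f$, including (3). Also, $|T^\pi f|\le1+\gamma B=B$.

Every $f\in\mathcal F$ attains its maximum over the actions at $z_0$ or $z_1$. Hence some member of $\Pi$ with parity $\sigma$ is greedy outside $\mathcal Y$. Its gap at $y\in\mathcal Y$ is $1-\psi_\sigma(y)$, which proves (4). □

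### A.2 Reduction to a testing problem

Let
$$\Phi_j(a)=\tau_0(a)+\mu q_0(\cdot|a)$$
be the optimal expected leaf reward after action $a$ at a fork state with bit 0. In all our examples, $\Phi_j$ is nonnegative, does not depend on $\sigma$, and is maximized at $z_j$. It also satisfies
$$\sum_{j=0}^1\big(\Phi_j(z_j)-\Phi_j(a)\big)\ge w\qquad\text{for every }a. \tag{5}$$

Let $U$ be the function that equals 0 at $\star$ and on the delay, and 1 elsewhere. Then $r+\gamma PU\le U$, so $V^*\le U$. Staying at home has value zero. Therefore $V^*=0$ on the delay, and
$$\rho V^*=\gamma_*\Phi_j(z_j).$$
Let $\pi^\sharp\in\Pi$ play $z_1$ at home and in the corridor, play $z_j$ at the fork, and use the parity $\sigma$. Its loss is
$$\gamma_*\,\mu\big((1-\psi_\sigma)\,q_0(\cdot|z_j)\big). \tag{6}$$

Consider now an auxiliary experiment. Draw $\sigma$ uniformly. Then draw $N$ independent pairs $(A,Y)$, where $A\sim\lambda$ and the leaf $Y$ follows the average of the two fork laws at action $A$. Let $\mathbb Q_j$ be the law of these pairs.

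**Lemma A.2.** *If $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/4$, then every learner has expected loss at least $\gamma_*w/4$ for some value of the unknowns.*

*Proof.* Draw the unknowns independently and uniformly. Run the learned policy along the corridor with the exits to $\delta_1$ suppressed, using fresh independent indices with bit 0. Let $\tilde A$ be its action at the fork. In the short version, let $\tilde A$ be its first action. Since $\Phi_j\ge0$, the expected loss given $j$ is at least
$$\gamma_*\,\mathbb E_j\big[\Phi_j(z_j)-\Phi_j(\tilde A)\big].$$
By (5), the average of these two quantities is at least $\gamma_*w(1-\delta)/2$, where $\delta$ is the total variation distance between the two laws of $\tilde A$. We show that $\delta\le1/2$.

*The indices.* We may generate the sample by first drawing the path with each index replaced by its bit. The law of this path does not depend on the assignment of bits. We then draw the indices independently and uniformly within their classes.

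The sample and the test run use at most $N+H+1$ indices. Given the path, they are distinct except with probability at most $(N+H+1)^2/(2M)=1/32$. Given that they are distinct, symmetry of the random assignment makes them uniform among distinct tuples. At a cost of $1/32$ in total variation, the indices can thus be simulated without knowing their bits or the unknowns.

*The leaves.* Call the sequence of layers and actions the *skeleton*, with all leaves counted as one layer. Extend it backwards, by stationarity, to the last visit to $\star$. Its law does not depend on the unknowns. Its fork actions are uniform and independent of the rest of the skeleton.

Given the skeleton, the excursions from $\star$ that were not entered at $o$ have independent uniform bits. An excursion entered at $o$ reaches the fork with probability $2^{-H}$. The probability that the sample contains a leaf of such an excursion is therefore at most $N2^{-H}\le1/32$. At this further cost, all the fork actions and leaves can be supplied by the auxiliary experiment.

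Rewards are known functions of the state and action. For each $j$, the law of $\tilde A$ is thus within $1/16$ of the image of $\mathbb Q_j$ under one fixed randomized map. Hence $\delta\le1/4+1/8$. □

### A.3 Proof of Theorem 4.1(i)

We treat the parts of $\mathcal R$ separately and then select the family with the largest lower bound. Write $v=V_\Pi/N$.

**The capacity of $\mathcal F$.** This part is the standard bump construction; see [3, 19]. Take $k=V_{\mathcal F}-1$ states, and let $\rho$ and all next-state distributions be uniform. The reward at $(x,a)$ is $\pm1$ with mean $\phi_{j(x)}(a)$, where the bits $j(x)$ are unknown and $w=\frac12(k/N)^{1/(d+2)}$.

Let $\mathcal F$ consist of the possible mean rewards plus constants in $[0,B-1]$. Let $\Pi$ contain all maps into $\{z_0,z_1\}$. All the assumptions hold, and the three approximation errors are zero.

Changing one bit gives a Kullback–Leibler divergence of at most $4Nw^{d+2}/k\le1/2$, and hence a total variation distance of at most $1/2$. Applying the two-point argument at each state shows that the first action alone loses at least $w/4$ on average.

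**The error $\varepsilon$.** In the construction of Section A.1, take
$$q_0=q_1=0,\qquad \tau_s=(-1)^s\phi_j,\qquad w=\varepsilon^{2/(d+2)}/12 .$$
This choice is 4-admissible, and $\Phi_j=\phi_j$. Approximating (3) by its constant term gives $E_1\le w^{(d+2)/2}\le\varepsilon$. The expressions in (4) and (6) vanish. The averaged fork law does not depend on $j$, so Lemma A.2 applies.

These two families account for the first term of $\mathcal R$. If $e<1/N$, that term dominates $\bar e$ and the proof is complete. Assume from now on that $e\ge1/N$.

**The error $\Delta$.** Take $\tau_s=0$, $w=\min\{e,\Delta\}/12$, and
$$q_0=w(2-|a_1-j|),\qquad q_1=w(1+|a_1-j|).$$
This choice is 4-admissible with $m=w$, and it satisfies (5). Since parities have mean zero, (3) gives $E_1=0$. The expressions in (4) and (6) are at most $2w\le\min\{e,\Delta\}$. The averaged density is $3w/2$ for both values of $j$. Lemma A.2 gives a loss of at least
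$$c\gamma_*\min\{e,\Delta\}. \tag{7}$$

**The capacity of $\Pi$.** Put
$$e_0=e/12,\qquad g=\bar e/12,\qquad G=e_0+\phi_0^g+\phi_1^g .$$
Take $\tau_s=0$ and
$$q_0=(p+\phi_j)(1+\psi_\sigma),\qquad q_1=q_0+2(G-\phi_j).$$
We use two choices of the parameters:
$$\text{(I)}\quad p=0,\quad w=\min\Big\{e_0,\Big(\frac{gD}{100N}\Big)^{\frac1{d+2}}\Big\};\qquad\qquad \text{(II)}\quad p=w=\min\Big\{g,\frac D{200N}\Big\}.$$

We first check admissibility. In both cases $w\le g$, so $G-\phi_j\ge e_0$ and $\mu q_s\le6g\le1/2$. Put $m=p(1+\psi_\sigma)+2e_0$. Then
$$q_0\le2m,\qquad m\le q_1\le2m+2(e_0+g)\le(3+\bar e/e)\,m .$$
Thus $\Gamma=4$ when $\bar e=e$, and $\Gamma\le4N$ in general.

Next we check B5. For both bits $s$, orthonormality gives
$$\mu(\psi_{\sigma'}q_s)=(p+\phi_j)\,\mathbb I\{\sigma'=\sigma\}.$$
By (3), $E_1=0$. Since $(1-\psi_\sigma)(1+\psi_\sigma)=0$, the loss (6) of $\pi^\sharp$ is zero. For the same reason, (4) gives
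$$e^*\le2\lambda G\le2e_0+4g^{d+1}\le e .$$
Also, $\Phi_j=p+\phi_j$, so (5) holds.

It remains to bound the distance between $\mathbb Q_0$ and $\mathbb Q_1$. We use the second-moment method [20]. The averaged density on $\mathcal Y$ is
$$p+G+(p+\phi_j)\psi_\sigma .$$
Let $\mathbb Q$ be the law of $N$ pairs when the last summand is deleted. The deletion does not change the probabilities of $\oplus$ and $\ominus$, and $\mathbb Q$ does not depend on $j$. Under this reference law, the product of the one-pair likelihood ratios for $\sigma$ and $\sigma'$ has mean $1+I\cdot\mathbb I\{\sigma=\sigma'\}$, where
$$I=\int\frac{(p+\phi_j)^2}{p+G}\,d\lambda .$$
In case (I), $G\ge e_0+g-w\ge g$ wherever $\phi_j>0$, so $I\le w^{d+2}/g$. In case (II), $G\ge\phi_j$ gives $I\le2w$. In both cases $NI\le D/100$. By convexity of the exponential function,
$$\chi^2(\mathbb Q_j\|\mathbb Q)=\frac{(1+I)^N-1}{2^D-1}\le\frac{\exp(D/100)-1}{2^D-1}\le\frac1{100\log2}<\frac1{64}.$$
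Hence $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/8$. In the two cases, Lemma A.2 gives losses of at least
$$c\gamma_*\min\{e,(\bar ev)^{1/(d+2)}\}\qquad\text{and}\qquad c\gamma_*\min\{\bar e,v\}. \tag{8}$$

**Combining the bounds.** If $v\ge e$, the minimum in $\mathcal R$ is at most $2\min\{\bar e,v\}$. If $v<e$, it is at most
$$2\min\{e,\Delta\}+2\min\{e,(\bar ev)^{1/(d+2)}\}.$$
Thus (7) and (8) account for the second term of $\mathcal R$. □

### A.4 Proof of Proposition 3.1

Use the short version. Put $u=\min\{e,V_\Pi/N\}$, $w=u^{1/(d+1)}/20$ and $e_1=u/400$, so that $w^{d+1}\le e_1$. Take
$$\tau_0=\tau_1=\phi_j,\qquad q_0=0,\qquad q_1=2\phi_{1-j}+2e_1 .$$
Since $u\ge1/N$, this choice is $21N$-admissible with $m=2e_1$. We have $\Phi_j=\phi_j$. By (3), (4) and (6), $E_1=0$, $e^*\le4e_1\le e$, and $\pi^\sharp$ has zero loss.

The expected number of sampled states in $\mathcal Y$ is at most $4Ne_1\le3D/100$. With probability at least $0.97$, there are fewer than $D$ of them. Fewer than $D$ homogeneous linear equations in $D$ binary unknowns have a nonzero solution modulo 2. Hence some parity equals $+1$ at all these states. On this event, each $\hat\pi_k$ is greedy at every sampled state, and (2) produces the same iterates as exact maximization.

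Give the leaf $\ominus$ the sign $-1$ and every other leaf the sign $+1$. With exact maximization, the least-squares objectives depend on the sample only through the skeleton and these signs. Indeed, the maximum of $f\in\mathcal F$ at a leaf is $k_f$ plus its sign, and the reward cancels from the residual at a leaf.

Given the skeleton, the signs are independent. After fork action $a$, their mean is
$$\phi_j(a)+\phi_{1-j}(a)+e_1,$$
which does not depend on $j$. The two laws of the returned fork action are therefore within $0.06$ in total variation. By (5), the expected loss for one value of $j$ is at least $\gamma w/4$. □

### A.5 Proof of Corollary 4.2

Use the short version of case (II), with $\bar e=e^{1/(d+1)}$ and $D=\lfloor N/2\rfloor$. Then $w\ge\bar e/600$. In each problem, keep only those members of $\Pi$ that use the true parity $\sigma$. This subset has pseudo-dimension at most $2\ell$, and it contains all the policies used in (4) and (6). The assumptions therefore still hold.

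A learner that is not given this subset receives no additional information, so Lemma A.2 applies. The upper bound is the second entry of Theorem 4.1(ii). □

## B Definitions and technical results

We first reduce to independent data. Choose $k\lesssim1$ with $\beta_{k-1}\le N^{-2}$, and retain every $k$th transition $(X,A,R,X')$. By the Markov property and the definition of $\beta$-mixing, replacing one retained transition by an independent copy costs at most $\beta_{k-1}$ in total variation. The retained sample is thus within $1/N$ of an i.i.d. sample; this is the usual blocking argument [18].

Split the retained sample into $2K+1$ batches of equal size $n$, with $N\lesssim n$. If there are too few transitions to do so, then $N\lesssim1$ and the upper bound is trivial. We write $\widehat{\mathbb E}$ for the average over a batch. *With high probability* means outside an event of probability $\lesssim1/N$. Such events contribute $\lesssim1/N\le\mathcal R$ to the expected loss.

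Put
$$t_0=(V_{\mathcal F}/N)^{1/(d+2)},\qquad \mathcal R_0=(\varepsilon^2+V_{\mathcal F}/N)^{1/(d+2)},\qquad L'=L(1+2B).$$
For $f\in\mathcal F$, the functions $Tf$ and $T^\pi f$ are bounded by $B$ and are $L'$-Lipschitz in the action. For a state distribution $\mu$, let $\|h\|_{*,\mu}=\mu(\sup_a|h(\cdot,a)|)$. Thus $\|h\|_*=\|h\|_{*,\nu}$.

The following form of the Lipschitz interpolation in [1] is essentially the smoothing inequality of [3].

**Lemma B.1.** *If $h$ is $2L'$-Lipschitz in the action, then for $0<t\le1$ and $p\in\{1,2\}$,*
$$\|h\|_{*,\mu}\le2L't+(\alpha t^d)^{-1/p}\|h\|_{L^p(\mu\times\lambda)} .$$

*Proof.* The value $|h(x,a)|$ exceeds the average of $|h(x,\cdot)|$ over $\mathcal B(a,t)$ by at most $2L't$. This average is at most $(\alpha t^d)^{-1/p}\|h(x,\cdot)\|_{L^p(\lambda)}$. Take the supremum over $a$, integrate over $x$, and apply Jensen's inequality. □

We use two results of Haussler. The first [17, Corollary 3] states that a $[0,1]$-valued class of pseudo-dimension $V$ has $L^1$ packing number at most $3(V+1)(6/s)^V$ at scale $s\le1$, under every probability measure.

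Combine this with Lemma B.1 at $t=s/(4L')$. For every $\mu$, we obtain an $s$-cover of $\mathcal F$ in $\|\cdot\|_{*,\mu}$, with centers in $\mathcal F$, whose logarithmic size is $\lesssim V_{\mathcal F}\log(2/s)$. Covering the coordinates of $\Pi$ shows similarly that, for fixed $f\in\mathcal F$, the class $\{E^\pi f:\pi\in\Pi\}$ has logarithmic $L^1$ covering number $\lesssim V_\Pi\log(2/s)$.

**Lemma B.2.** *Let $\mathcal G$ be a class of $[0,M]$-valued functions. Suppose that its empirical $L^1$ covering numbers at scale $Ms$ are at most $(2/s)^V$ for all $s\le1$, where $V\ge1$. For each fixed $\theta\in(0,1/2]$, with high probability,*
$$\sup_{g\in\mathcal G}\big(|\widehat{\mathbb E}g-\mathbb Eg|-\theta\,\mathbb Eg\big)\lesssim\frac{MV}{\theta N}.$$

*Proof.* The second result [16, Theorem 3] applies to $0<a<1$ and $\tau>0$. It bounds the probability that
$$|\widehat{\mathbb E}g-\mathbb Eg|>a(\tau+\widehat{\mathbb E}g+\mathbb Eg)\quad\text{for some }g\in\mathcal G$$
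by $4\mathcal N(a\tau/8)\exp(-a^2\tau n/(16M))$. Here $\mathcal N$ is the largest empirical $L^1$ covering number on $2n$ points.

Take $a=\theta/3$, and let $\tau$ be a sufficiently large absolute multiple of $MV\log N/(\theta^2n)$. Then $a\tau/8\ge M/n$, and the probability is at most $1/N$. On the complementary event, rearranging gives $|\widehat{\mathbb E}g-\mathbb Eg|\le\theta\,\mathbb Eg+\theta\tau$. □

**Lemma B.3.** *From the first batch one can construct $\mathcal F_0\subset\mathcal F$ with $\log|\mathcal F_0|\lesssim V_{\mathcal F}$. There are numbers $\eta\lesssim\mathcal R_0$ and $\zeta\lesssim\bar e+t_0$, determined by the numerical parameters, such that the following hold with high probability.*

*(a) For all $f\in\mathcal F$ and $\pi\in\Pi$, some $g\in\mathcal F_0$ satisfies $\|g-T^\pi f\|_*\le\eta$.*

*(b) For all $f\in\mathcal F$, some $\pi^\circ\in\Pi$ satisfies $\|Tf-T^{\pi^\circ}f\|_*\le\zeta$.*

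*Proof.* Let $\hat\nu$ be the empirical state distribution of the batch, and let $\mathcal F_0$ be a $1/N$-cover of $\mathcal F$ in $\|\cdot\|_{*,\hat\nu}$. Apply Lemma B.2 with $\theta=1/2$ to the functions $\sup_a|f-f'|$, where $f,f'\in\mathcal F$. It shows that every member of $\mathcal F$ is within $\lesssim V_{\mathcal F}/N$ of $\mathcal F_0$ in $\|\cdot\|_*$.

Each $T^\pi f$ is within $\varepsilon+1/N$ of $\mathcal F$ in $L^2(\nu\times\lambda)$. Lemma B.1, with $p=2$ and $t=\min\{1,\mathcal R_0\}$, now gives (a).

For (b), choose $\pi^\circ$ with $\nu(Ef-E^{\pi^\circ}f)\le e+1/N$. Under B3,
$$0\le Tf-T^{\pi^\circ}f\le C(e+1/N).$$
In general, $(\nu\times\lambda)P\le\nu/\pi_{\min}$ bounds the $L^1(\nu\times\lambda)$ norm of this difference by $(e+1/N)/\pi_{\min}$. Apply Lemma B.1 with $p=1$ and $t=\min\{1,(e+1/N)^{1/(d+1)}\}$. □

From now on we condition on the first batch and on this event.

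## C Error propagation

Let $f_0,\dots,f_K\in\mathcal F$, and let $\pi_0,\dots,\pi_K$ be deterministic policies. Let $\boldsymbol\pi$ play $\pi_{K-m}$ at time $m\le K$, and act arbitrarily afterwards. Starting from $X_0\sim\rho$, telescoping gives
$$\rho E^{\pi_K}f_K-\rho V^{\boldsymbol\pi}=\sum_{m=0}^{K-1}\gamma^m\,\mathbb E_{\boldsymbol\pi}\big[(f_{K-m}-T^{\pi_{K-m-1}}f_{K-m-1})(X_m,A_m)\big]+\mathrm{rem}, \tag{9}$$
where $|\mathrm{rem}|\le2B\gamma^K\le2B/N$.

All our learners return the policy $\boldsymbol\pi$ with $\pi_k=\pi_{f_k}$. We call it the *greedy sequence*. The use of such non-stationary outputs follows Scherrer and Lesner [15].

**Lemma C.1.** *For any deterministic policies $\hat\pi_0,\dots,\hat\pi_{K-1}$, the loss of the greedy sequence is at most*
$$2C\max_{k<K}\|f_{k+1}-T^{\hat\pi_k}f_k\|_*+C\max_{k<K}\nu(Ef_k-E^{\hat\pi_k}f_k)+4B/N .$$

*Proof.* Denote the two maxima by $\delta$ and $\delta'$. First apply (9) to the greedy sequence. Since $Tf_k\ge T^{\hat\pi_k}f_k$, B2 gives
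$$\rho Ef_K-\rho V^{\boldsymbol\pi}\le C\delta+2B/N .$$
Next apply (9) with every $\pi_k$ equal to an optimal policy $\pi^*$, and use
$$T^{\pi^*}f_k\le T^{\hat\pi_k}f_k+\gamma P(Ef_k-E^{\hat\pi_k}f_k).$$
At time $m$, the last term has expectation at most $\gamma c_{m+1}\delta'$. Hence
$$\rho V^*-\rho Ef_K\le C\delta+C\delta'+2B/N .$$
Adding the two inequalities proves the lemma. □

## D Controlling the individual updates

### D.1 Fitting the values

A *probe* is a pair $u=(w,\pi)$, where $w:\mathcal X\to[-1,1]$ and $\pi:\mathcal X\to\mathcal A$. It acts on functions by $u(h)=\nu(w\,E^\pi h)$, so that $|u(h)|\le\|h\|_*$. For a radius $t\in[t_0,1]$, define the weight
$$W_u=\frac{w(X)\,\mathbb I\{A\in\mathcal B(\pi(X),t)\}}{\pi_b(A|X)\,\lambda(\mathcal B(\pi(X),t))}.$$
Then $|W_u|\lesssim t^{-d}$ and $\mathbb E|W_u|\le1$.

Let $Z$ be a function of a transition with $|Z|\le2B$. Suppose that $h(x,a)=\mathbb E[Z|X=x,A=a]$ is $2L'$-Lipschitz in $a$. Then
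$$|\mathbb E[W_uZ]-u(h)|\le2L't,\qquad \mathbb E[(W_uZ)^2]\lesssim t^{-d}. \tag{10}$$
Consider at most $|\mathcal F_0|^4$ such pairs $(u,Z)$, fixed before a batch is seen. By Bernstein's inequality and a union bound, with high probability all of them satisfy
$$|\widehat{\mathbb E}[W_uZ]-u(h)|\lesssim t+\sqrt{\frac{V_{\mathcal F}}{Nt^d}}+\frac{V_{\mathcal F}}{Nt^d}\lesssim t . \tag{11}$$

The next lemma applies Yatracos's minimum-distance method [13]. Pairwise comparisons of value functions were used in batch reinforcement learning by Xie and Jiang [12].

**Lemma D.1.** *Fix $f'\in\mathcal F_0$ and any deterministic policy $\pi$. From a fresh batch one can choose $\hat f\in\mathcal F_0$ such that, with high probability,*
$$\|\hat f-T^\pi f'\|_*\lesssim\min_{f\in\mathcal F_0}\|f-T^\pi f'\|_*+t_0 .$$

*Proof.* For $g,g'\in\mathcal F_0$, let the probe $u_{gg'}$ select at each state an action maximizing $|g-g'|$. Let its weight $w$ be the sign of $g-g'$ at that action. Then $u_{gg'}(g-g')=\|g-g'\|_*$.

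Take $t=t_0$, and let $\hat f$ minimize the score
$$\max_{g,g'\in\mathcal F_0}\Big|\widehat{\mathbb E}\big[W_{u_{gg'}}\big(f(X,A)-R-\gamma(E^\pi f')(X')\big)\big]\Big|$$
over $f\in\mathcal F_0$. Let $\xi\lesssim t_0$ be the error in (11). Let $f^\circ$ attain the minimum $\delta$ in the statement.

The score of $f^\circ$ is at most $\delta+\xi$, and hence so is the score of $\hat f$. With $u=u_{\hat ff^\circ}$, we obtain
$$\|\hat f-f^\circ\|_*=u(\hat f-T^\pi f')-u(f^\circ-T^\pi f')\le2\delta+2\xi .$$
The triangle inequality completes the proof. □

### D.2 Testing an update without a greedy step

Put
$$t=t_0+(\bar eV_\Pi/N)^{1/(d+2)} .$$
In this subsection we assume that $t\le\bar e/2$, and we set $\theta=t/\bar e\le1/2$.

For $f,g,h\in\mathcal F_0$, define the probe
$$u=u_{fgh}=(\mathbb I_S,\pi_f),\qquad S=\{x:(Ef)(x)>\max\{g,h\}(x,\pi_f(x))\}.$$
For $f'\in\mathcal F_0$ and $\pi\in\Pi$, put
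$$U=u(f-Tf'),\qquad J=u(Tf'-T^\pi f')\ge0 .$$
Estimate these quantities from a fresh batch by
$$\hat U=\widehat{\mathbb E}\big[W_u\big(f(X,A)-R-\gamma(Ef')(X')\big)\big],\qquad \hat J=\gamma\,\widehat{\mathbb E}\big[W_u\,(Ef'-E^\pi f')(X')\big].$$

The estimate $\hat U$ does not involve $\pi$, so (11) applies to it. The summands of $\hat J$ are nonnegative and $\lesssim t^{-d}$. As $f,g,h,f'$ and $\pi$ vary, they satisfy the covering condition of Lemma B.2 with $V\lesssim V_{\mathcal F}+V_\Pi\le2V_\Pi$. Moreover,
$$\frac{V_\Pi}{\theta Nt^d}=\frac{\bar eV_\Pi}{Nt^{d+1}}\le t .$$
By (10), (11) and Lemma B.2, there is a known number $\xi\lesssim t$ such that, with high probability and for all these choices,
$$|\hat U-U|\le\xi,\qquad |\hat J-J|\le\theta J+\xi . \tag{12}$$

Call the pair $(f,f')$ *certified* if there is a $\pi\in\Pi$ such that
$$\hat U+(1-\theta)\hat J\le\eta+2\xi\qquad\text{for all }g,h\in\mathcal F_0 .$$
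The left side is a weighted Bellman residual for the mixture of $\pi$ and $\pi_{f'}$ with weights $1-\theta$ and $\theta$. Such mixtures appear in conservative policy iteration [14]. Here the mixture absorbs the relative error in (12).

**Lemma D.2.** *On the event (12), the following hold.*

*(a) If $\|f-T^\pi f'\|_*\le\eta$ for some $\pi\in\Pi$, then $(f,f')$ is certified.*

*(b) Every certified pair satisfies $\nu E^{\pi_f}\big[(f-Tf')_+\big]\lesssim\eta+t$.*

*Proof.* For (a), the inequalities (12) give
$$\hat U+(1-\theta)\hat J\le U+(1-\theta^2)J+2\xi\le u(f-T^\pi f')+2\xi\le\eta+2\xi .$$

For (b), let $\pi$ be a policy that certifies the pair. Choose $\pi^\circ$ for $f'$ by Lemma B.3(b). Choose $g,h\in\mathcal F_0$ within $\eta$ of $T^\pi f'$ and $T^{\pi^\circ}f'$, respectively, and consider the probe $u=u_{fgh}$.

The definition of $S$ gives $u(f-h)\ge0$. Therefore
$$U=u(f-h)+u(h-Tf')\ge-\eta-\zeta .$$
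Certification and (12) give $U+(1-\theta)^2J\le\eta+4\xi$. Since $0\le1-(1-\theta)^2\le2\theta$, these two inequalities imply
$$(1-\theta)^2(U+J)\le\eta+4\xi+2\theta(\eta+\zeta).$$
We have $\theta\le1/2$ and $\theta\zeta\lesssim\theta\bar e+t_0\le2t$. Hence $U+J\lesssim\eta+t$.

Finally, $Tf'\ge\max\{T^\pi f',T^{\pi^\circ}f'\}$. It follows that
$$\nu E^{\pi_f}\big[(f-Tf')_+\big]\le\nu E^{\pi_f}\big[(f-\max\{g,h\})_+\big]+2\eta\le u(f-g)+2\eta\le U+J+3\eta .$$
This proves (b). □

### D.3 Proof of Theorem 4.1(ii)

We give one learner for each entry of the minimum. The numerical parameters determine which one to run.

**Exact maximization.** Start from any $f_0\in\mathcal F_0$. Put $\hat\pi_k=\pi_{f_k}$, and obtain $f_{k+1}$ from Lemma D.1 on a fresh batch. By Lemma B.3, $Tf_k$ is within $\eta+\zeta$ of $\mathcal F_0$. Lemma C.1 therefore gives loss $\lesssim\mathcal R_0+\bar e$.

**Policy search on separate data.** Given $f_k$, choose $\hat\pi_k\in\Pi$ to maximize $\widehat{\mathbb E}[(E^\pi f_k)(X)]$ within $1/N$, on a fresh batch. Apply Lemma B.2 with $\theta=1/2$ to the nonnegative functions $Ef_k-E^\pi f_k$. With high probability,
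$$\nu(Ef_k-E^{\hat\pi_k}f_k)\lesssim e+V_\Pi/N .$$
Obtain $f_{k+1}$ from Lemma D.1 on another fresh batch. By Lemma B.3(a),
$$\|f_{k+1}-T^{\hat\pi_k}f_k\|_*\lesssim\mathcal R_0 .$$
Lemma C.1 gives loss $\lesssim\mathcal R_0+e+V_\Pi/N$. Neither of these two learners uses $\rho$.

**Certified sequences.** Let $t$ be as in Section D.2. If $t>\bar e/2$, the first learner already has loss $\lesssim\mathcal R_0+t$.

Otherwise, consider the sequences $f_0,\dots,f_K$ in $\mathcal F_0$ for which every pair $(f_{k+1},f_k)$ is certified. Choose one that maximizes $\rho Ef_K$, and return its greedy sequence $\boldsymbol\pi$. If there is no such sequence, return any policy. We work on the event (12).

Fix $\pi\in\Pi$. Lemma B.3(a) provides a sequence $\bar f_0,\dots,\bar f_K$ in $\mathcal F_0$ with $\|\bar f_{k+1}-T^\pi\bar f_k\|_*\le\eta$. By Lemma D.2(a), all its consecutive pairs are certified. Applying (9) with every $\pi_k=\pi$ gives
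$$\rho Ef_K\ge\rho E\bar f_K\ge\rho E^\pi\bar f_K\ge\rho V^\pi-C\eta-2B/N .$$
Applying (9) to the returned policy, and using B2 and Lemma D.2(b), gives
$$\rho Ef_K-\rho V^{\boldsymbol\pi}\lesssim\eta+t .$$
Since $\pi\in\Pi$ was arbitrary, the loss is
$$\lesssim\Delta+\mathcal R_0+(\bar eV_\Pi/N)^{1/(d+2)} .$$

Each learner relies on at most $2K+1$ high-probability events, and $K\lesssim1$. The three bounds therefore also hold in expectation. □
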